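# Reverse or Turn Around? A Sharp Threshold and Chaos in Relaxed Feedback Linearization of Unicycle Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-velocity singularity of dynamic feedback linearization (DFL) for unicycle robots was recently relaxed by a quadratic program (QP), giving a Lipschitz controller that can back out of a stop. Such a controller must decide at every stop whether to reverse or to turn around. We determine how it decides, for the unsaturated model and a large slack penalty $p$. At a stop with nonzero reference acceleration, the threshold is a lateral velocity of $\varepsilon=\sqrt{q_\omega/p}$, where $q_\omega$ weights the turning rate. For periodic references whose stops are far apart in time and satisfy a coupling condition, the decisions are chaotic: every sequence of reversals and U-turns occurs along a solution with error $O(\varepsilon)$. After an $O(\varepsilon)$ change of such a reference, every locally Lipschitz relaxation of DFL whose slack is concentrated at speeds of order $\varepsilon$ is also chaotic. Finally, for a slow half figure-eight with scalar non-oscillatory gains, we locate a narrow window of perturbations in which almost every solution has an ultimate error exceeding $\varepsilon$ by a factor exponential in the time between stops.

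## I. INTRODUCTION

Dynamic feedback linearization turns position tracking for a unicycle into a linear problem as long as the robot keeps moving [2]. Tariq, Ali and Akhtar [1] extended the method to zero velocity by placing the linearizing constraint in a QP with a penalized slack. Their feedback is locally Lipschitz. In their simulations it reverses at a cusp where a classical DFL controller makes a U-turn.

Control near such singularities has a long history. Apart from a bias term, the QP is the damped least-squares inverse used for manipulators [3], [4]. Other approaches switch between control laws [5]. Recently, Borisevich [6] used continuation to cross isolated decoupling singularities, with an orientation rule that selects reflection or branch crossing at a fold. On the negative side, continuous feedback cannot in general stabilize all feasible trajectories of a nonholonomic system [7], and chaotic motion has been reported in feedback-controlled manipulators [8].

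These results do not say which maneuver a relaxed controller selects, or how one selection affects the next. We therefore ask: *When does a continuous relaxation of DFL reverse, when does it turn around, and which sequences of these decisions can a single periodic reference produce?*

The mechanism behind the answer is as follows. A continuous system cannot choose between two discrete outcomes in uniformly short time, an observation that Lamport calls Buridan's principle [9]. While the robot hesitates, it falls behind along the direction of the reference acceleration. If the next stop has a different direction, the remainder of this lag is a lateral error there, and lateral error determines the next decision.

The contributions, all for a sufficiently narrow relaxation, are:

1. the asymptotically exact threshold between reversal and U-turn for the QP controller at a simple stop, with the resulting error in closed form (Theorem 2);
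2. a topological horseshoe for well-separated, coupled stops. It occurs on the reference itself for relaxations that reverse reliably, and on a nearby reference for all relaxations (Theorem 3). On the latter reference, the worst ultimate error stays bounded below as $p\to\infty$ (Corollary 4);
3. for the half figure-eight of [1], traversed slowly with scalar non-oscillatory gains, an asymptotically sharp window of perturbations in which accuracy is lost from almost every initial state (Theorem 5).

We are not aware of an earlier proof of chaos caused by regularizing a decoupling singularity. The dynamical tools are borrowed. They are the stretching of paths [10], [11], the reduction of kicked and relaxing systems to one-dimensional maps [12], and a distortion argument in the spirit of [13]. The map that arises here, $x\mapsto\mu+\log|x|$, was studied as a model of chaos in [14].

## II. NOTATION AND BACKGROUND

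### A. Notation

Norms are Euclidean or induced, and $m^\perp$ is the counterclockwise rotation of $m\in\mathbb R^2$ by $\pi/2$. Unless stated otherwise, $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$. In "for all large $T$ and all small $\varepsilon$", the bound on $\varepsilon$ may depend on $T$.

### B. Background on DFL and Its Relaxations

The extended unicycle has state $\mathbf x=(y,\theta,v)\in\mathbb R^2\times\mathbb S^1\times\mathbb R$ and dynamics
$$\dot y=vn,\qquad \dot\theta=\omega,\qquad \dot v=a,\qquad n=(\cos\theta,\sin\theta).\tag{1}$$
We call the sign of $v$ the *gear*. Given a reference $r(t)$ and positive definite diagonal gains, put
$$e=y-r,\qquad \xi=(e,\dot e),\qquad \eta=\ddot r-K_d\dot e-K_pe.$$
Exact DFL enforces $\ddot y=\eta$. For any controller, the *slack* $\delta=an+v\omega n^\perp-\eta$ drives the error through
$$\dot\xi=A\xi+B\delta,\qquad A=\begin{bmatrix}0&I\\-K_p&-K_d\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix},\tag{2}$$
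where $A$ is Hurwitz.

Let $s_\parallel=n\cdot\eta$ and $s_\perp=n^\perp\cdot\eta$. The QP of [1] minimizes
$$\tfrac12\big(q_\omega\omega^2+q_aa^2+p\|\delta\|^2\big)-\epsilon_a\Psi a,\qquad \Psi=\frac{s_\parallel^3}{s_\parallel^2+l^2}+\frac{s_\perp^3}{s_\perp^2+l^2}.$$
We fix $q_\omega,q_a,\epsilon_a,l>0$ and set $\varepsilon=\sqrt{q_\omega/p}$. Since $\|\delta\|^2=(a-s_\parallel)^2+(v\omega-s_\perp)^2$, the solution is
$$\omega=\frac{vs_\perp}{v^2+\varepsilon^2},\qquad a=s_\parallel+\varepsilon^2\chi,\qquad \delta=-\frac{\varepsilon^2s_\perp}{v^2+\varepsilon^2}\,n^\perp+\varepsilon^2\chi n,\tag{3}$$
with $\chi=(\epsilon_a\Psi-q_as_\parallel)/(q_\omega+\varepsilon^2q_a)$.

To cover other designs, fix $C_0\ge0$ and a continuous, nonincreasing, integrable function $g:[0,\infty)\to[0,\infty)$.

**Definition 1.** An *$\varepsilon$-relaxation* of DFL is a locally Lipschitz feedback $(\omega,a)=\kappa(\mathbf x,r,\dot r,\ddot r)$ such that
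$$\|\delta\|\le\big(g(|v|/\varepsilon)+C_0\varepsilon^2\big)\|\eta\|.\tag{4}$$

The QP qualifies with $g(w)=1/(1+w^2)$ and $C_0=(\sqrt2\epsilon_a+q_a)/q_\omega$. For a suitable $g$, so does any locally Lipschitz controller that equals DFL for $|v|\ge\varepsilon$ and has $\|\delta\|\le C\|\eta\|$ elsewhere. By (2) and (4), solutions exist for all $t\in\mathbb R$.

## III. PROBLEM FORMULATION

**Assumption 1.** The base reference $r_0$ is smooth and periodic. Its velocity vanishes at times $t_k$, $k\in\mathbb Z$, with $N\ge1$ of these *stops* per period. Each stop is simple: $\ddot r_0(t_k)=\alpha_km_k$ with $\alpha_k>0$ and $\|m_k\|=1$.

To include near-stops, we track $r=r_0+\varepsilon r_1$, where $r_1$ is smooth with the same period and $\dot r_1(t_k)=\beta_km_k^\perp$. Put
$$T_k=t_k-t_{k-1},\quad \Phi_k=e^{AT_k},\quad \bar t_k=\tfrac12(t_{k-1}+t_k),\quad I_k=[\bar t_k,\bar t_{k+1}].$$
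On $I_k$ we use the scaled error
$$z(t)=\varepsilon^{-1}e^{-A(t-t_k)}\xi(t),\tag{5}$$
which would be constant under exact DFL. Its initial and final values on $I_k$ are $z_k^-$ and $z_k^+$, so $z_{k+1}^-=\Phi_{k+1}z_k^+$. For bounded $z_k^-$ and small $\varepsilon$, the gear and $z_k^-$ are coordinates for the state at time $\bar t_k$. Define
$$b_k=\beta_k+m_k^\perp\cdot B^\top z_k^-,\qquad d_k=\max_{I_k}\|z-z_k^-\|.\tag{6}$$
Thus $\varepsilon b_k$ is the lateral velocity that exact DFL would have at time $t_k$, and $d_k$ measures the kick that the slack gives the error.

Since the stops are simple, $\dot r_0=v_0(\cos\theta_0,\sin\theta_0)$ for smooth real functions $v_0,\theta_0$. This nominal motion reverses at every stop. If $z$ is bounded on $I_k$, the increment of $(\theta-\theta_0)/\pi$ over $I_k$ is within $O(\varepsilon)$ of an integer $\sigma_k$, the *outcome*. The value $0$ is a reversal, and $\pm1$ is a left or right U-turn. For small $\varepsilon$, the outcome is locally constant among solutions obeying a given bound on $z$.

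**Definition 2.** Let $\Sigma_k$ be an $N$-periodic sequence of two-element sets. The closed loop has a *horseshoe with alphabets $\Sigma_k$* if its period map has a compact invariant set that $(\sigma_k)_{k\in\mathbb Z}$ maps continuously onto $\prod_k\Sigma_k$.

The period map then has a full shift as a factor on this set, and its topological entropy there is at least $N\log2$.

**Assumption 2** (with constant $\Lambda\ge1$). The couplings $\gamma_k=m_k^\perp\cdot B^\top\Phi_kBm_{k-1}$ satisfy $\|\Phi_k\|\le\Lambda|\gamma_k|$.

*Remark 1.* Call the gains *scalar and non-oscillatory* if $K_p=k_pI$, $K_d=k_dI$ and $k_d^2\ge4k_p$. Let $h$ solve $\ddot h+k_d\dot h+k_ph=0$ with $h(0)=0$ and $\dot h(0)=1$. Then $B^\top e^{At}B=\dot h(t)I$. For large $t$ we have $\dot h(t)<0$ and $\|e^{At}\|\le C|\dot h(t)|$. For these gains and long intervals $T_k$, Assumption 2 holds whenever consecutive stop accelerations are not parallel, with $\Lambda$ depending only on the gains and the angles.

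**Problem 1.** For small $\varepsilon$, determine

**P1.1** the outcome $\sigma_k$ and the error $z_k^+$ in terms of $z_k^-$;

**P1.2** the sequences $(\sigma_k)$ that occur with tracking error $O(\varepsilon)$.

## IV. THRESHOLD AND CHAOS

We first show that every relaxation kicks the velocity error along $-m_k$, up to a remainder whose bound is independent of the reference and of the size of the kick.

**Lemma 1.** There is $\Gamma\ge1$, depending only on $g$, with the following property. Fix $M>0$ and $r_0,r_1$ under Assumption 1. For all small $\varepsilon$, every solution of every $\varepsilon$-relaxation with $\|z_k^-\|\le M$ satisfies:

(a) if $d_k\le M$, then $\|z_k^+-z_k^-+d_kBm_k\|\le\Gamma$;

(b) if $|b_k|\ge\Gamma$, then $d_k\le\Gamma$ and $\sigma_k=-\operatorname{sgn}b_k$;

(c) if $d_k\le M$, then $z(t)=z_k^\pm+o(1)$ uniformly for $t\in I_k$ with $\pm(t-t_k)\ge\sqrt\varepsilon$.

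*Proof.* Choose $R>0$ with $g(R)\le1/2$. Put $G=4\int_0^\infty g$ and $\Gamma=4G+4R+1$. By periodicity we may fix $k$, and we drop this index. Let $\tau=\alpha(t-t_k)/\varepsilon$ and $W=\dot y/\varepsilon$, with a prime denoting $d/d\tau$. Then
$$W=\frac{\dot r_0}{\varepsilon}+\dot r_1+B^\top e^{A(t-t_k)}z,\qquad z'=\alpha^{-1}e^{-A(t-t_k)}B\delta.\tag{7}$$
While $z$ is bounded, $\eta=\ddot r_0+O(\varepsilon)$. Since the stop is simple, also $\|W\|\ge c_1|\tau|-C$ for some $c_1>0$. Hence
$$\|z'\|\le Cg\big((c_1|\tau|-C)_+\big)+C\varepsilon^2\tag{8}$$
on a $\tau$-interval of length $O(1/\varepsilon)$. This proves (c).

For large $S$ and $|\tau|\ge S$, the angle between $W$ and $\dot r_0$ is $O(1/S)$. On $|\tau|\le S$, the angle $\theta_0$ changes by $o(1)$. Therefore, if $z$ is bounded on $I_k$,
$$\pi\sigma=\theta|_{\tau=S}-\theta|_{\tau=-S}+O(1/S)+o(1).\tag{9}$$

Suppose that (a) or (b) fails along a sequence $\varepsilon\to0$. Freeze $z$ when $\|z-z^-\|$ first reaches $M+\Gamma$, and extend it by constants to $\tau\in\mathbb R$. By (8) and the Arzelà–Ascoli theorem, a subsequence converges uniformly on $\mathbb R$. By (4) and (7), the limit has the form $z^-+Bj(\tau)$, where $j$ is bounded, $j(-\infty)=0$, and
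$$W=\tau m+\beta m^\perp+B^\top z^-+j,\qquad \|j'\|\le g(\|W\|).$$

On an interval where $\|W\|\ge R$, the component $X=m\cdot W$ satisfies $X'\ge1/2$. The variation of $j$ on that interval is therefore at most $2\int_{\mathbb R}g(|X|)\,dX=G$.

Let $D(\tau)$ be the time between the first and last visits of $W$ to the disk $\|W\|\le R$ up to time $\tau$, or zero if there is no visit. Between these two visits the net change of $W$ is at most $2R$. Adding the two outer intervals gives
$$\|j(\tau)+D(\tau)m\|\le2G+2R.$$
Since $D$ is nondecreasing, $\sup\|j\|$ differs from $D(\infty)$ by at most $2G+2R$. Thus $\|j(\infty)+(\sup\|j\|)m\|\le\Gamma-1$, so (a) cannot have failed.

If $|b|\ge\Gamma$, then $|m^\perp\cdot W-b|\le G$ up to the first visit to the disk, so there is no visit. Hence $\|j\|\le G$, and no freezing occurs for small $\varepsilon$. The vector $W$ passes from direction $-m$ to direction $m$ within the half-plane containing $bm^\perp$. It turns by $-\pi\operatorname{sgn}b$, so by (9), (b) cannot have failed either. ∎

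For the QP, the kick can be computed. Let $\mathsf K,\mathsf E$ be the complete elliptic integrals as functions of the modulus, and define
$$L(b)=\begin{cases}2(\mathsf K-\mathsf E)(|b|),&|b|<1,\\ 2|b|\,(\mathsf K-\mathsf E)(1/|b|),&|b|>1.\end{cases}\tag{10}$$
Recall that $(\mathsf K-\mathsf E)'(s)=s\mathsf E(s)/(1-s^2)$, that $\mathsf E(1)=1$, and that $\mathsf K(s)-\log(4/\sqrt{1-s^2})\to0$ as $s\to1$. Hence, as $b\to1$ from either side,
$$L(b)-\log\frac{8}{|1-b|}\to-2,\qquad (1-b)L'(b)\to1.\tag{11}$$

**Theorem 2.** Consider the QP controller (3) under Assumption 1. On every compact set of values $z_k^-$ with $|b_k|\ne1$, and in either gear,
$$z_k^+=z_k^--B\big(L(b_k)\,m_k+2b_k\mathbf 1_{\{|b_k|<1\}}m_k^\perp\big)+o(1)\tag{12}$$
in the $C^1$ norm. On this set, $d_k\le L(b_k)+2|b_k|+o(1)$, and for small $\varepsilon$,
$$\sigma_k=0\ \text{ if }|b_k|<1,\qquad \sigma_k=-\operatorname{sgn}b_k\ \text{ if }|b_k|>1.$$
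Moreover, for every $M$ there is $\iota>0$ such that, for small $\varepsilon$, the bounds $\|z_k^-\|\le M$ and $d_k\le M$ imply $\big||b_k|-1\big|\ge\iota$.

*Proof.* We use the notation of Lemma 1.

*Step 1: convergence.* Fix a large ball of values of $z$, and then a large $S$. For $|\tau|\ge S$ we have $\|W\|\ge c_1|\tau|/2$ and $n=\pm W/\|W\|$. For each sign, (3) and (7) give a closed equation $z'=F_\varepsilon(\tau,z)$. On the ball,
$$\|F_\varepsilon(\tau,\cdot)\|_{C^2}\le C(\tau^{-2}+\varepsilon^2).$$
Extend $F_\varepsilon$ by zero outside $I_k$. For each $\tau$ it converges in $C^2$ to a limit $F_0$. The $\varepsilon^2$ term has integral $O(\varepsilon)$, so dominated convergence gives
$$\int_{|\tau|\ge S}\|F_\varepsilon-F_0\|_{C^2}\,d\tau\to0.$$
Apply Gronwall's inequality to the equation and its variational equation. It shows that the solution maps over $(-\infty,-S]$ and $[S,\infty)$ converge in $C^1$. For large $S$, each moves $z$ by less than $1$.

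For $|\tau|\le S$, use the variables $e/\varepsilon$, $w=v/\varepsilon$, and the angle $\phi$ from $m$ to $n$. The equations, and the changes of variables at $\tau=\pm S$, are smooth in $\varepsilon$ up to $\varepsilon=0$. At $\varepsilon=0$ the first variable is constant and
$$w'=\cos\phi,\qquad \phi'=-\frac{w\sin\phi}{1+w^2}.\tag{13}$$
The outer equation $z'=F_0$ is this same system written for $W=wn$. It remains to solve (13). The bound on $j$ obtained next also shows that the ball can be fixed in advance.

*Step 2: integration.* The symmetry $(w,\phi)\mapsto(-w,\phi+\pi)$ preserves both (13) and $W$. We may therefore assume $w\to+\infty$ and $\cos\phi\to-1$ as $\tau\to-\infty$. Differentiation shows that $\sqrt{1+w^2}\sin\phi$ is constant. Its value is $b$, because $w\sin\phi=m^\perp\cdot W\to b$. Consequently,
$$w'^2=1-\frac{b^2}{1+w^2},\qquad m^\perp\cdot W=\frac{bw}{\sqrt{1+w^2}},\qquad m\cdot j'=-\frac{b^2}{(1+w^2)^2}.$$

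If $|b|<1$, then $\cos\phi<0$ throughout and $w$ decreases to $-\infty$. The heading returns to its initial value, and $m^\perp\cdot W$ changes by $-2b$.

If $|b|>1$, then $w$ decreases to $\sqrt{b^2-1}$, where $w''>0$, and returns to $+\infty$. The heading changes by $-\pi\operatorname{sgn}b$, and $m^\perp\cdot W$ returns to $b$.

In both cases the substitution $s=(1+w^2)^{-1/2}$ gives
$$-m\cdot j(\infty)=2b^2\int_0^{\min(1,1/|b|)}\frac{s^2\,ds}{\sqrt{(1-s^2)(1-b^2s^2)}}=L(b).$$
Since $m\cdot j$ is monotone, $\|j\|\le L(b)+2|b|$. Together with (9), this proves all claims but the last.

*Step 3: the threshold.* If the last claim failed, there would be solutions with $\varepsilon\to0$, $d\le M$, convergent $z^-$, and $|b|\to1$. Step 1 applies on $(-\infty,S]$ for every large $S$. It yields a solution of (13) with $|b|=1$ and $\|j\|\le M$. But then $w'=-w/\sqrt{1+w^2}$, so $W\to0$ as $\tau\to\infty$. Thus $j=W-\tau m+\text{const}$ is unbounded, a contradiction. ∎

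This solves P1.1. Next we isolate the property for which the QP was designed.

**Definition 3.** A family $(\kappa_\varepsilon)$ of $\varepsilon$-relaxations *reverses at stops* if there are $\bar b,\bar d>0$ with the following property. For every $r=r_0$ under Assumption 1 and all small $\varepsilon$, the bound $\|z_k^-\|\le\bar b$ implies $d_k\le\bar d$ and $\sigma_k=0$.

By Theorem 2, the QP reverses at stops, with $\bar b=1/2$ and $\bar d=L(1/2)+2$.

**Theorem 3.** For every $\Lambda\ge1$ there is $T_*$ such that the following hold for every $r_0$ satisfying Assumptions 1 and 2 with all $T_k\ge T_*$.

(i) There is $r_1$ such that, for all small $\varepsilon$, the reference $r_0+\varepsilon r_1$ never stops, and **every** $\varepsilon$-relaxation tracking it has a horseshoe with alphabets $\{-1,1\}$.

(ii) If $(\kappa_\varepsilon)$ reverses at stops, then for all small $\varepsilon$, the controller $\kappa_\varepsilon$ tracking $r_0$ itself has a horseshoe with alphabets $\{0,\operatorname{sgn}\gamma_k\}$.

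In both cases $\sup_t\|\xi(t)\|=O(\varepsilon)$ on the horseshoe. The time $T_*$ depends only on $\Lambda$, $g$ and the gains, and in (ii) also on $\bar b,\bar d$.

*Proof.* In case (i), put $\bar b=1$ and choose $r_1$ with $\beta_k=2\Gamma\operatorname{sgn}\gamma_k$. On $I_k$, the vector $\dot r/\varepsilon$ has norm at least $c_1|\tau|-C$ and converges locally uniformly to $\tau m_k+\beta_km_k^\perp\ne0$. Hence $r$ never stops for small $\varepsilon$. In case (ii), $\beta_k=0$. We may assume $\bar b\le1$ and $\Gamma\ge\bar d$, since Lemma 1 remains true when $\Gamma$ is increased.

Put $R_1=4\Gamma\Lambda+1$, and choose $T_*$ so that
$$\|e^{At}\|(R_1+\Gamma)\le\bar b\qquad\text{for all }t\ge T_*.$$
Let $D_k=4\Gamma/|\gamma_{k+1}|$, which exceeds $\Gamma$. We use Lemma 1 with $M=R_1+\max_kD_k$.

Call a solution with $\|z_k^-\|\le R_1$ *calm* at stop $k$ if $\|z_k^-\|\le\bar b$, and *deflected* if $b_k\operatorname{sgn}\gamma_k\le-\Gamma$. By Lemma 1(b) and Definition 3, both kinds have $d_k\le\Gamma$. A deflected solution has outcome $\operatorname{sgn}\gamma_k$. A calm solution has the other outcome in $\Sigma_k$.

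A *$k$-path* is a continuous path of solutions with $\|z_k^-\|\le R_1$ that joins a calm solution to a deflected one. An example, in either gear, is
$$z_k^-=-s\operatorname{sgn}(\gamma_k)Bm_k^\perp,\qquad 0\le s\le3\Gamma.$$

We claim that, for either letter of $\Sigma_k$, every $k$-path contains a $(k+1)$-path on which $d_k\le D_k$ and $\sigma_k$ equals that letter. Start at the endpoint with the chosen outcome. The continuous function $d_k$ must reach $D_k$, since otherwise $\sigma_k$ would be constant along the whole path. Keep the subpath up to the first such point. On it, $\sigma_k$ is constant and
$$\|z_{k+1}^-\|\le\|\Phi_{k+1}\|(R_1+D_k)\le1+4\Gamma\Lambda=R_1.$$
At its first end $d_k\le\Gamma$, so $\|z_{k+1}^-\|\le\|\Phi_{k+1}\|(R_1+\Gamma)\le\bar b$. This end is calm at stop $k+1$. At its other end, Lemma 1(a) gives $\|z_k^++D_kBm_k\|\le R_1+\Gamma$. Therefore
$$b_{k+1}\operatorname{sgn}\gamma_{k+1}\le2\Gamma-|\gamma_{k+1}|D_k+1\le-\Gamma,$$
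so that end is deflected. This proves the claim.

By induction, any prescribed outcomes on a finite range of indices are realized by a solution satisfying, on that range,
$$\|z_k^-\|\le R_1,\qquad d_k\le D_k,\qquad \sigma_k\in\Sigma_k.\tag{14}$$
Given a bi-infinite sequence, the states at time $\bar t_0$ that realize it in this way for $|k|\le i$ form a nonempty compact set. These sets decrease with $i$, so they have a common point.

The states satisfying (14) for all $k$ thus form a compact set, invariant under the period map, that is mapped continuously onto $\prod_k\Sigma_k$. The error bound follows from (5) and (14). ∎

**Corollary 4.** Fix the gains, the QP parameters other than $p$, and a reference $r_0$ as in Theorem 3(i). Arbitrarily $C^2$-close to $r_0$ there is a smooth periodic reference $r$ with nonvanishing velocity, together with constants $p_0,e_0>0$, such that the following holds. For every $p\ge p_0$, the QP controller tracking $r$ has a horseshoe, and a solution with $\limsup_{t\to\infty}\|\xi(t)\|\ge e_0$.

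*Proof.* Fix one small $\varepsilon$ in Theorem 3(i), and put $r=r_0+\varepsilon r_1$. The right side of (4) is nondecreasing in $\varepsilon$. Hence the QP is an $\varepsilon$-relaxation for every $p\ge q_\omega/\varepsilon^2$. A solution in the horseshoe with $\sigma_k=\operatorname{sgn}\gamma_k$ for all $k$ is never calm. By (5), $\|\xi(\bar t_k)\|\ge\varepsilon/\|e^{AT_k/2}\|$ for all $k$, independently of $p$. ∎

*Remark 2.* The Lyapunov estimate in [1, Thm. 3] improves as $p$ grows. It is derived on time intervals where the robot's speed is bounded below, so it does not account for these kicks.

## V. BENCHMARK TRAJECTORIES

A horseshoe may have measure zero. We now examine the two references simulated in [1], and show on the first that the same mechanism can affect almost every solution.

### A. Half Figure-8

Take scalar non-oscillatory gains and
$$r_0(t)=(\sin^2u,\ \sin^2u\cos u),\qquad u=\pi t/T.$$
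The stops are $t_k=kT$, with $m_k=(1,(-1)^k)/\sqrt2$ and $m_k^\perp=(-1)^{k+1}m_{k+1}$. Put $\Phi=e^{AT}$ and $c=-\dot h(T)$. By Remark 1, for large $T$ the number $c$ is positive and exponentially small in $T$. Also $|\gamma_k|=c$ and $\|\Phi\|\le\Lambda c$, with $\Lambda$ independent of $T$. Theorem 3(ii) applies: for all large $T$ and then all large $p$, the QP realizes every sequence of reversals and U-turns on this reference.

Now let $r_1=\frac{\beta T}{\sqrt2\,\pi}(\sin u\cos u,\,-\sin u)$, so that $\dot r_1(t_k)=\beta m_{k+1}$. The reference passes each former stop at speed $\beta\varepsilon$. We resolve the threshold $\beta\approx1$ by writing
$$\beta=1-c\big(\log(8/c)-2+\mu\big).\tag{15}$$

**Theorem 5.** Consider the QP controller with these gains and this reference, and fix $\mu\ne\pm1$. There are $C,\nu>0$, independent of $T$ and $\varepsilon$, such that the following hold for all large $T$ and all small $\varepsilon$.

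(a) If $|\mu|>1$, there is an exponentially stable periodic solution with $\sup_t\|\xi\|\le C\varepsilon\log(1/c)$. It reverses at every stop if $\mu>1$, and makes a U-turn at every stop if $\mu<-1$.

(b) If $|\mu|<1$, then for Lebesgue-almost every initial state,
$$\limsup_{t\to\infty}\|\xi(t)\|\ge\nu\varepsilon/c.$$
Every solution violating this inequality has a positive Lyapunov exponent.

The proof uses a reduction to one dimension. Define
$$\ell_kz=m_{k+1}\cdot B^\top z,\qquad \hat b_k=\beta+\ell_kz_k^-=(-1)^{k+1}b_k,\qquad x_k=\frac{1-\hat b_k}{c}.$$
Let $P_k$ be the map $z_k^-\mapsto z_{k+1}^-$, with the gear carried along.

**Lemma 6.** Fix $\mu$ and $0<\vartheta\le1/8$. For all small $\rho>0$, all large $T$, every $\iota>0$ and all small $\varepsilon$, the following hold in either gear on $\mathcal C_k=\{\|z_k^-\|\le2\rho,\ |x_k|\ge\iota\}$. We have $c|x_k|\le3\rho$ and
$$\big|x_{k+1}-\mu-\log|x_k|\big|\le\vartheta,\tag{16}$$
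$$DP_k\,\zeta=\frac{\ell_k\zeta}{x_k}\,U+\mathcal R\zeta,\tag{17}$$
where $|\ell_{k+1}U-1|\le\vartheta$, $\|U\|\le2\Lambda$ and $\|\mathcal R\|\le4\Lambda c$.

*Proof.* For large $T$, $c|x_k|\le|1-\beta|+2\rho\le3\rho$. By Theorem 2, in $C^1$ on $\mathcal C_k$,
$$P_k(z)=\Phi\big(z-L(\hat b_k)Bm_k-2\hat b_k\mathbf 1_{\{\hat b_k<1\}}Bm_{k+1}\big)+o(1).$$
Since $\ell_{k+1}\Phi Bm_k=-c$ and $\ell_{k+1}\Phi Bm_{k+1}=0$,
$$x_{k+1}=\frac{1-\beta}{c}-L(1-cx_k)-\frac{\ell_{k+1}\Phi z}{c}+o(1).$$
The third term has size at most $2\Lambda\rho$, so (11) and (15) give (16). Differentiating $P_k$ gives (17) with
$$U=-(1-\hat b_k)L'(\hat b_k)\,\Phi Bm_k/c$$
and $\|\mathcal R\|\le3\Lambda c+o(1)$. The bounds on $U$ follow from (11). ∎

*Proof of Theorem 5(a).* The map $x\mapsto\mu+\log|x|$ has a fixed point $x_*$ with $|x_*|>1$ and the sign of $\mu$. Choose a compact interval $X$ centered at $x_*$ on which $1/|x|\le\lambda_0<1$. Take $\iota=1$, and consider the convex sets
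$$\mathcal B_k=\{\|z_k^-\|\le\rho,\ x_k\in X\},$$
which are nonempty for large $T$. For small $\vartheta$, (16) gives $x_{k+1}\in X$ on $\mathcal B_k$. Theorem 2 and (11) give $d_k\le2\log(1/c)$, so $\|z_{k+1}^-\|\le\Lambda c(\rho+d_k)<\rho$. Thus $P_k(\mathcal B_k)\subset\mathcal B_{k+1}$.

In the norms $|\zeta|_k=|\ell_k\zeta|+\vartheta\|\zeta\|$, (17) gives
$$|DP_k\zeta|_{k+1}\le\lambda_0(1+\vartheta+2\Lambda\vartheta)|\ell_k\zeta|+8\Lambda c\|\zeta\|.$$
This is a contraction for small $\vartheta$ and large $T$. By Theorem 2, each stop is a reversal if $x_*>0$ and a U-turn if $x_*<0$. In both cases the gear is restored after two stops, so the period map has an exponentially stable fixed point.

For $t\in I_k$ with $t\ge t_k-\sqrt\varepsilon$, (5) gives $\|\xi\|\le C\varepsilon(\rho+d_k)$. On the rest of $I_k$, Lemma 1(c) gives $\xi/\varepsilon=e^{A(t-t_{k-1})}z_{k-1}^++o(1)$. The error bound follows. ∎

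*Proof of Theorem 5(b).*

*Step 1: an expanding metric.* Let $V(x)=x^2-2\mu x+1$, which is positive because $|\mu|<1$. With $s=\log|x|$,
$$\frac{V(x)}{|x|}\ge2\cosh s-2|\mu|\ge s^2+2-2|\mu|=V(\mu+s)+(1-|\mu|)^2.$$
The ratio $(2\cosh s-2|\mu|)/V(\mu+s)$ is therefore greater than $1$. It tends to infinity with $|s|$, so its minimum is $\lambda^2$ for some $\lambda>1$.

Take $\rho$ with $48\Lambda^2\rho\le\vartheta$, and consider the cones $\|\zeta\|\le4\Lambda|\ell_k\zeta|$. On $\mathcal C_k$, a vector in the cone has $\|\mathcal R\zeta\|\le\vartheta|\ell_k\zeta|/|x_k|$. By (17),
$$|\ell_{k+1}DP_k\zeta|\ge(1-2\vartheta)\frac{|\ell_k\zeta|}{|x_k|},\qquad \|DP_k\zeta\|\le(2\Lambda+\vartheta)\frac{|\ell_k\zeta|}{|x_k|}.$$
Hence the cones are invariant. Since $\log V$ is globally Lipschitz, (16) shows that for small $\vartheta$,
$$\frac{|\ell_{k+1}DP_k\zeta|}{V(x_{k+1})}\ge\lambda\,\frac{|\ell_k\zeta|}{V(x_k)}.\tag{18}$$

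*Step 2: accurate solutions are unstable.* Put $\nu=\rho/(2\Lambda)$, and suppose $\limsup\|\xi\|<\nu\varepsilon/c$. For large $k$, the function $z$ is bounded on $I_k$ by a constant independent of $\varepsilon$ and of the solution. Lemma 1(c), at $t=t_k+\sqrt\varepsilon$, gives $\|z_k^+\|\le\nu/c+o(1)$. Hence $\|z_{k+1}^-\|\le\rho$. The last claim of Theorem 2 gives $|x_k|\ge2\iota$ for some $\iota=\iota(T)>0$. The orbit therefore eventually stays in the sets
$$\mathcal C_k'=\{\|z_k^-\|\le\rho,\ |x_k|\ge2\iota\}.$$
On $\mathcal C_k$, the weight $V$ is bounded above and away from zero. By (18), the largest Lyapunov exponent is at least $(\log\lambda)/T$.

Now fix $T$ and $\varepsilon$. Let $\mathcal N_k$ be the compact set of states at $\bar t_k$ whose orbit lies in $\mathcal C_i'$ for all $i\ge k$. It depends only on the parity of $k$. Since the flow is smooth and invertible, it remains to prove that each $\mathcal N_k$ is null.

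*Step 3: bounded distortion.* Call a nondegenerate curve $Z(s)$ in $\mathcal C_k$, in one gear, *admissible* if $\ell_kZ(s)=s$ and $\|Z'\|\le4\Lambda$. We measure its length by $s$. If its image lies in $\mathcal C_{k+1}$, that image is an admissible curve $\tilde Z$, with
$$\tilde Z(f(s))=P_k(Z(s)),\qquad f=\ell_{k+1}P_k\circ Z.$$
No admissible curve lies entirely in $\mathcal N_k$. Indeed, by (18) its images would have exponentially growing length, whereas admissible curves have length at most $4\rho$.

For a smooth admissible curve, $\ell_kZ''=0$. Differentiating twice and using (17) gives
$$\tilde Z''f'^2+\tilde Z'f''=Y,\qquad f''=\ell_{k+1}Y,\qquad Y=D^2P_k(Z',Z')+\mathcal RZ''.$$
By (18), $|f'|\ge V(x_{k+1})/V(x_k)$. For large $T$ we have $4\Lambda(1+4\Lambda)c\le1/2$, and so
$$V(x_{k+1})^2\|\tilde Z''\|\le C_{T,\varepsilon}+\tfrac12V(x_k)^2\|Z''\|.$$
Thus the successive admissible images of a straight segment have uniformly bounded $Z''$ and $f''/f'$. By (18), their lengths decrease geometrically backward from the last image. Summing the variations of $\log|f'|$ shows that the compositions of the maps $f$ have uniformly bounded distortion.

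*Step 4: measure zero.* Suppose $\mathcal N_k$ has positive measure. By Fubini's theorem and the Lebesgue density theorem, some line in the direction $Bm_{k+1}$ contains a one-dimensional density point $z_*\in\mathcal N_k$. Choose $\rho'>0$ so that the closed $4\Lambda\rho'$-neighborhood of each $\mathcal C_i'$ lies in the interior of $\mathcal C_i$.

Let $J_i$ be the largest segment about $z_*$ on this line whose images of orders $0,\dots,i$ stay within parameter distance $\rho'$ of the orbit of $z_*$. By induction these images are admissible. By maximality, one of them has length at least $\rho'$. By (18), the $i$th image has length bounded below independently of $i$, while the length of $J_i$ tends to zero.

By density and bounded distortion, the proportion of the $i$th image lying outside $\mathcal N_{k+i}$ tends to zero. Pass to a subsequence with fixed parity and gear. By the bound on $Z''$, a further subsequence converges in $C^1$ to an admissible curve. That curve lies in one of the closed sets $\mathcal N_k,\mathcal N_{k+1}$, contradicting Step 3. ∎

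*Remark 3.* Excluding the deadlock set, as in [1, Assumption 3], does not change Theorem 5(b). That set lies in $\{v=a=0\}$. The derivative of $a$ with respect to $y$ in the direction $-K_p^{-1}n$ is positive, so $\{v=a=0\}$ is a three-dimensional submanifold of $(\mathbf x,t)$-space. Only a null set of initial states ever reaches it.

### B. Oscillating Line

For $r=r_0=(A_0\sin(\pi t/T),0)$ with $A_0>0$ and diagonal gains, all $\gamma_k$ vanish. Let $\tilde z_k$ collect the two lateral components of $z_k^-$. Fix $M$, and consider a solution with $\|\xi\|\le M\varepsilon$. For small $\varepsilon$, Lemma 1(a) gives
$$\|\tilde z_{k+1}\|\le\|e^{AT}\|\,(\|\tilde z_k\|+\Gamma).$$
If $\|e^{AT}\|(1+4\Gamma)\le1$, then $\limsup_k|b_k|\le1/4$. By Theorem 2, every such solution of the QP eventually reverses at each stop. Hence Assumption 2 cannot be dropped from Theorem 3(ii).

## VI. CONCLUSION

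For large $p$, the relaxed QP chooses between reversal and U-turn at a simple stop by comparing a lateral velocity with $\sqrt{q_\omega/p}$. When stops are well separated and coupled, hesitation at one stop can change the next decision, and this produces a horseshoe. On a nearby reference, no locally Lipschitz relaxation satisfying (4) avoids one. On the slow half figure-eight with scalar non-oscillatory gains, stable reversing and stable turning are separated by the window $|\mu|<1$, where almost every solution loses accuracy.

The results are asymptotic and do not include actuator limits. We have not given numerical values for the required $T$ and $p$, and the window is exponentially narrow in $T$. The structure of the attractor inside it remains open.
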